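\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Long-Horizon Error Bounds for Time-Limited Balanced Truncation of Unstable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-limited balanced truncation (TLBT) can be applied to unstable systems, but the known estimates by truncated singular values then contain terms that may grow exponentially with the horizon $T$. We study the actual error on $[0,T]$ as $T\to\infty$, for a fixed minimal system and a fixed reduced order $r$. Suppose that $r$ is at least the number of poles in the closed right half-plane and that no multiple Hankel singular value of the stable part is split. Then the $\mathcal H_2$-type error converges to the error of ordinary balanced truncation of the stable part. If there are no imaginary poles, the classical twice-the-tail bound holds up to an exponentially small term. Semisimple imaginary poles raise the constant $2$ to at most $2.26$ for large $T$, and a single integrator can force it above $2.16$. For smaller $r$ the error is unbounded. Its exponential rate is the best possible for order $r$, unless the truncation cuts through a group of poles with equal positive real part. A group of $k$ such poles can multiply the rate by almost $k$, but not by more.
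\end{abstract}

\section{Introduction}
Consider a minimal realization $(A,B,C)\in\R^{n\times n}\times\R^{n\times m}\times\R^{p\times n}$ of the system
\[
\dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\quad y(t)=Cx(t),
\]
with no restriction on the spectrum of $A$. For $T>0$ the time-limited Gramians
\[
P_T=\int_0^Te^{At}BB^\top e^{A^\top t}dt,\qquad Q_T=\int_0^Te^{A^\top t}C^\top Ce^{At}dt
\]
are positive definite. With $F_T=e^{AT}B$ and $G_T=Ce^{AT}$ they satisfy
\begin{equation}\label{lyap}
AP_T+P_TA^\top=F_TF_T^\top-BB^\top,\qquad A^\top Q_T+Q_TA=G_T^\top G_T-C^\top C.
\end{equation}
Time-limited balanced truncation (TLBT), due to Gawronski and Juang~\cite{GJ}, selects a matrix $S$ with
\[
SP_TS^\top=S^{-\top}Q_TS^{-1}=\Sigma_T=\diag(\sigma_{T,1},\dots,\sigma_{T,n}),\qquad\sigma_{T,1}\ge\dots\ge\sigma_{T,n}.
\]
For $1\le r<n$ one partitions $\Sigma_T=\diag(\Sigma_{T,1},\Sigma_{T,2})$ and
\[
SAS^{-1}=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad SB=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad CS^{-1}=\begin{bmatrix}C_1&C_2\end{bmatrix}
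\]
with $A_{11}\in\R^{r\times r}$. The reduced model is $(A_{11},B_1,C_1)$, and we call its output $y_r$. The error system has the impulse response
\[
\eta_T(t)=Ce^{At}B-C_1e^{A_{11}t}B_1,
\]
and we measure it by
\[
\epsilon_T=\Big(\int_0^T\|\eta_T(t)\|_F^2\,dt\Big)^{1/2},\qquad\gamma_T=\sup_{u\ne0}\frac{\|y-y_r\|_{L^2(0,T)}}{\|u\|_{L^2(0,T)}}.
\]

Redmann and K\"urschner~\cite{RK} proved $\max_{t\le T}\|y(t)-y_r(t)\|\le\epsilon_T\|u\|_{L^2(0,T)}$ and the representation
\begin{equation}\label{rk}
\epsilon_T^2=\tr\big(\Sigma_{T,2}(B_2B_2^\top+2P_{M,2}A_{21}^\top)\big)+R_T-\big\|\Sigma_{T,1}^{1/2}(F_{T,1}-e^{A_{11}T}B_1)\big\|_F^2.
\end{equation}
Here $F_{T,1}$ consists of the first $r$ rows of $SF_T$, and $P_{M,2}$ of the last $n-r$ rows of $S\int_0^Te^{At}BB_1^\top e^{A_{11}^\top t}dt$. The remainder $R_T$ is quadratic in $F_T$ and $G_T$. They expect $R_T$ to grow exponentially for unstable systems and suggest that this might signal a large error. Later, Redmann~\cite{R} showed for Hurwitz $A$ that
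\[
\gamma_T\le2c_T\sum_{i>r}\sigma_{T,i},\qquad c_T=\exp\Big(\tfrac T2\max\big\{\|G_TQ_T^{-1/2}\|^2,\|F_T^\top P_T^{-1/2}\|^2\big\}\Big).
\]
If $A$ has an eigenvalue with real part $\alpha>0$, testing with its eigenvector gives $c_T\ge e^{\alpha T}$. The discrete-time error identity of~\cite{DK} permits unstable systems, but the main estimate by $\sigma_{T,r+1}$ derived from it assumes stability.

The use of TLBT for unstable systems is discussed in~\cite[Section 7.6.5]{A} and~\cite{K}. The closest earlier work is by Flinois, Morgans and Schmid~\cite{FMS}. They show that finite-time balancing of an unstable system produces a converged transformation for large $T$, and they observe good accuracy numerically. Convergence of the reduced matrices, however, only controls the error on a fixed interval. On $[0,T]$, a perturbation of an unstable mode is amplified exponentially in $T$. We therefore ask: \emph{does instability really make the TLBT error on $[0,T]$ large, and which poles are responsible if it does?}

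Let $\alpha_1\ge\dots\ge\alpha_n$ be the real parts of the eigenvalues of $A$, and let $\nu$ be the number of nonnegative ones. Theorem~\ref{rate} shows, without further assumptions, that the exponential rate of the error is bounded in terms of $\alpha_{r+1}$ and its multiplicity alone. Faster modes play no role. If $\alpha_r>\alpha_{r+1}\ge0$, then $\epsilon_T$ is asymptotically no larger than the error of modal truncation (Theorem~\ref{modal}). Our main results concern $r\ge\nu$, under the usual gap condition for the stable part. Theorems~\ref{limit} and~\ref{gain} identify the finite limits of $\epsilon_T$ and $\gamma_T$. When the imaginary eigenvalues are semisimple, Corollary~\ref{tail} replaces $c_T$ by an absolute constant for large $T$. We close with three examples that show how sharp these statements are.

\section{Time-Limited Gramians for Large Horizons}
The function $\eta_T$ does not depend on the state coordinates, so we may choose them freely. Constants may depend on the system, but not on $T$ or on $t\in[0,T]$. We write $f\preceq g$ if $f\le T^cg$ for some $c$ and all large $T$.

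Put $a_i=\max\{\alpha_i,0\}$, and let $b_1>\dots>b_q$ be the distinct values among the $a_i$. In suitable real coordinates $A=\diag(A^{(1)},\dots,A^{(q)})$, where $A^{(j)}$ carries the eigenvalues with $a_i=b_j$. Superscripts refer to this partition. The first lemma says that $S$ is exponentially close to block diagonal.

\begin{lem}\label{graded}
We have $e^{2a_iT}\preceq\sigma_{T,i}\preceq e^{2a_iT}$. For every choice of $S$,
\[
\|S^{(ij)}\|+\|(S^{-1})^{(ij)}\|\preceq e^{-|b_i-b_j|T}.
\]
\end{lem}
\begin{proof}
Let $D=\diag(e^{a_1T},\dots,e^{a_nT})$. From $\|e^{A^{(j)}t}\|\preceq e^{b_jt}$ we get $x^\top Q_Tx\preceq\|Dx\|^2$. Observability on $[0,1]$ and on $[T-1,T]$ gives
\[
x^\top Q_Tx\ge c\big(\|x\|^2+\|e^{AT}x\|^2\big),\qquad T\ge2.
\]
Since $\|e^{-A^{(j)}T}\|\preceq e^{-b_jT}$ whenever $b_j>0$, it follows that $\|Dx\|^2\preceq x^\top Q_Tx$. The same estimates hold for $P_T$. Thus $Q_T^{1/2}D^{-1}$, $P_T^{1/2}D^{-1}$ and their inverses have norm $\preceq1$. The $\sigma_{T,i}$ are the singular values of $(Q_T^{1/2}D^{-1})D^2(D^{-1}P_T^{1/2})$, which proves the first claim.

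Next, $\|\Sigma_T^{1/2}Sx\|^2=x^\top Q_Tx$ and $\|\Sigma_T^{1/2}S^{-\top}x\|^2=x^\top P_Tx$. Hence the four matrices $DS^{\pm1}D^{-1}$ and $D^{-1}S^{\pm1}D$ have norm $\preceq1$. This is the second claim.
\end{proof}

Finer information requires a second, complex coordinate system, in which the Gramians are formed with conjugate transposes. Let $\Omega=\{\omega\in\R:i\omega\in\Lambda(A)\}$ and
\begin{equation}\label{split}
A=\diag\big(A_u,\,(i\omega I+N_\omega)_{\omega\in\Omega},\,A_s\big).
\end{equation}
Here $-A_u$ and $A_s$ are real and Hurwitz, and $N_\omega$ is nilpotent in upper Jordan form. We partition $B$ and $C$ accordingly. The stable part $(A_s,B_s,C_s)$ has order $n-\nu$, infinite Gramians $P_s,Q_s$ and Hankel singular values $\sigma_{s,1}\ge\dots\ge\sigma_{s,n-\nu}$. Set
\[
X_P=\diag(0,P_s^{-1}),\qquad X_Q=\diag(0,Q_s^{-1}).
\]
Resolvents of $A$ will only be applied on the stable block. Fix any $\beta>0$ that is smaller than all nonzero $|\alpha_i|$, and put
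\[
\delta_T=e^{-\beta T}\ \text{ if }\Omega=\emptyset,\qquad\delta_T=1/T\ \text{ otherwise}.
\]

Let $D_\omega(T)$ equal $\diag(1,T^{-1},\dots,T^{1-l})$ on each Jordan block of $N_\omega$ of size $l$. Then
\[
e^{N_\omega t}D_\omega(T)=D_\omega(T)e^{N_\omega t/T},
\]
and $D_\omega(\infty)$ projects onto $\ker N_\omega$. Define
\[
\tilde C_\omega=C_\omega D_\omega(\infty),\qquad Q_\omega=\int_0^1e^{N_\omega^*\tau}\tilde C_\omega^*\tilde C_\omega e^{N_\omega\tau}d\tau.
\]
On $\ker N_\omega$ the matrix $\tilde C_\omega$ agrees with $C_\omega$ and is injective, so $Q_\omega>0$ by the Hautus test. Let $\Psi_\omega(\tau)\in\mathbb C^{n\times p}$ have the block row $D_\omega(\infty)e^{N_\omega\tau}Q_\omega^{-1}\tilde C_\omega^*$ in position $\omega$ and zeros elsewhere. Note that $A\Psi_\omega=i\omega\Psi_\omega$.

Limits of inverse Gramians are familiar from minimum energy control, see, e.g.,~\cite{PZ}. We need the convergence to survive multiplication by $e^{At}$ on all of $[0,T]$.

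\begin{lem}\label{inverse}
In the coordinates \eqref{split} the following holds as $T\to\infty$.
\begin{enumerate}
\item[(i)] $\|e^{At}(Q_T^{-1}-X_Q)\|+\|(P_T^{-1}-X_P)e^{At}\|=O(\delta_T)$ uniformly in $t\in[0,T]$.
\item[(ii)] If $\nu\ge1$, then $\sigma_{T,\nu}\ge cT$ for some $c>0$.
\item[(iii)] If $R$ is a fixed matrix whose first $\nu$ rows vanish, then
\[
e^{At}Q_T^{-1}R=e^{At}X_QR-\frac1T\sum_{\omega\in\Omega}e^{i\omega t}\Psi_\omega(t/T)\,C(i\omega I-A)^{-1}X_QR
\]
up to a term whose $L^1(0,T)$ norm tends to zero.
\end{enumerate}
\end{lem}
\begin{proof}
Let $Z=\diag\big(e^{-A_uT},(T^{-1/2}D_\omega(T))_\omega,I\big)$, so that
\begin{equation}\label{scaled}
e^{At}Z=\diag\big(e^{-A_u(T-t)},\,(T^{-1/2}e^{i\omega t}D_\omega(T)e^{N_\omega t/T})_\omega,\,e^{A_st}\big).
\end{equation}
These blocks are $O(e^{-\beta'(T-t)})$, $O(T^{-1/2})$ and $O(e^{-\beta't})$ for some $\beta'>\beta$. Consider $H=Z^*Q_TZ$. Its diagonal blocks have positive definite limits:
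\[
H_{uu}\to\int_0^\infty e^{-A_u^*t}C_u^*C_ue^{-A_ut}dt,\qquad H_{\omega\omega}\to Q_\omega,\qquad H_{ss}=Q_s+O(\delta_T).
\]
By \eqref{scaled}, $H_{us}=O(\delta_T)$, while $H_{\omega u}$ and $H_{\omega s}$ are $O(T^{-1/2})$. For $\omega\ne\omega'$, integration by parts gives $H_{\omega\omega'}=O(1/T)$. Write $H=\Delta+\Xi$, where $\Delta$ is the block diagonal part. Since $\|\Xi\|^2=O(\delta_T)$,
\begin{equation}\label{neumann}
H^{-1}=\Delta^{-1}-\Delta^{-1}\Xi\Delta^{-1}+O(\delta_T).
\end{equation}
Hence block row $u$ of $H^{-1}Z^*$ is $O(\delta_T)$, each block row $\omega$ is $O(T^{-1/2})$, and block row $s$ is $[\,0\ \ Q_s^{-1}\,]+O(\delta_T)$. Inserting this and \eqref{scaled} into
\[
e^{At}Q_T^{-1}=(e^{At}Z)\,H^{-1}Z^*
\]
proves (i) for $Q_T$. For $P_T$ we apply the result to the transposed system $(A^\top,C^\top,B^\top)$, after reversing the order within each Jordan block.

For (ii), note that $Q_T^{-1}\le cZZ^*\le c'\diag(T^{-1}I_\nu,I_{n-\nu})$, and likewise for $P_T^{-1}$. The eigenvalues of a product of two positive definite matrices are monotone in each factor, so the claim follows.

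In (iii), only block column $s$ of $e^{At}Q_T^{-1}$ matters. Its rows $u$ and $s$ differ from those of $e^{At}X_Q$ by $O(\delta_Te^{-\beta(T-t)})$ and $O(\delta_Te^{-\beta t})$, which vanish in $L^1(0,T)$. By dominated convergence,
\[
T^{1/2}H_{\omega s}=\int_0^Te^{-i\omega t}e^{N_\omega^*t/T}D_\omega(T)C_\omega^*C_se^{A_st}dt\to\tilde C_\omega^*C_s(i\omega I-A_s)^{-1}.
\]
So \eqref{neumann} gives $T^{1/2}(H^{-1})_{\omega s}\to-Q_\omega^{-1}\tilde C_\omega^*C_s(i\omega I-A_s)^{-1}Q_s^{-1}$. Together with \eqref{scaled}, this yields row $\omega$ of the stated formula with a uniform error $o(1/T)$.
\end{proof}

\section{$\mathcal H_2$-Type Error Bounds for Unstable Systems}
We begin with the standard Hankel lower bound. The operator on $L^2(0,T/2)$ with kernel $Ce^{A(t+s)}B$ has the nonzero singular values $\sigma_{T/2,i}$. For any time-invariant model of order $r$, the corresponding operator has rank at most $r$. Hence the operator with kernel $\eta_T(t+s)$ has norm at least $\sigma_{T/2,r+1}$. Its Hilbert--Schmidt norm is at most $(T/2)^{1/2}\epsilon_T$. Up to time reversal, it is also the error map from inputs on $[0,T/2]$ to outputs on $[T/2,T]$. Therefore every model of order $r$ satisfies
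\begin{equation}\label{lower}
\epsilon_T\ge(2/T)^{1/2}\sigma_{T/2,r+1},\qquad\gamma_T\ge\sigma_{T/2,r+1}.
\end{equation}
By Lemma~\ref{inverse}(ii), both errors tend to infinity if $r<\nu$, whatever reduction method is used.

\begin{thm}\label{rate}
Let $a=\max\{\alpha_{r+1},0\}$. Put $k=1$ if $\alpha_r>\alpha_{r+1}$, and $k=\#\{i:\alpha_i=\alpha_{r+1}\}$ otherwise. For every choice of the balancing transformations,
\[
a\le\liminf_{T\to\infty}\frac{\log\epsilon_T}T\le\limsup_{T\to\infty}\frac{\log\epsilon_T}T\le ka,
\]
and the same holds for $\gamma_T$. The lower bound applies to every family of time-invariant models of order $r$.
\end{thm}
\begin{proof}
The lower bound follows from \eqref{lower} and Lemma~\ref{graded}. For the upper bound we use the coordinates of that lemma. Let $\ell$ be the block containing the index $r+1$, so that $b_\ell=a$. Let $g_0>0$ be a lower bound for the gaps between the $b_j$, and put $\bar A=SAS^{-1}$. The lemma and the triangle inequality give
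\begin{equation}\label{abar}
\|\bar A^{(ij)}\|\preceq e^{-|b_i-b_j|T}.
\end{equation}
The diagonal blocks of $SS^{-1}=I$ show that $S^{(jj)}$ is invertible for large $T$, with inverse of norm $\preceq1$. Set $L_j=S^{(jj)}A^{(j)}(S^{(jj)})^{-1}$. The diagonal blocks of $\bar AS=SA$ then yield
\begin{equation}\label{diagblocks}
\|\bar A^{(jj)}-L_j\|\preceq e^{-2g_0T},\qquad\|e^{L_jt}\|\preceq e^{b_jt}.
\end{equation}

If the index $r$ also belongs to block $\ell$, let $L$ be the principal submatrix of $\bar A^{(\ell\ell)}$ that is retained. We claim that
\begin{equation}\label{cut}
\|e^{Lt}\|\preceq e^{(ka+o(1))t}.
\end{equation}
Write $\Sigma=\Sigma_T^{(\ell\ell)}$ and $Y=\Sigma^{1/2}\bar A^{(\ell\ell)}\Sigma^{-1/2}$. Let $\hat G$ and $\hat C$ be block column $\ell$ of $G_TS^{-1}\Sigma_T^{-1/2}$ and of $CS^{-1}\Sigma_T^{-1/2}$. By \eqref{lyap}, $Y+Y^\top=\hat G^\top\hat G-\hat C^\top\hat C$. Taking traces and using \eqref{diagblocks}, we get
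\[
\lambda_{\max}(Y+Y^\top)\le\|\hat G\|_F^2=2\tr A^{(\ell)}+\|\hat C\|_F^2+o(1).
\]
If $a>0$, then $\tr A^{(\ell)}=ka$ and $\|\hat C\|\preceq e^{-aT}$. If $a=0$, then $\tr A^{(\ell)}=\tr A_s$. In that case Lemma~\ref{inverse}(i) and the Lyapunov equation for $Q_s$ give
\[
\|\hat C\|_F^2\le\tr(CQ_T^{-1}C^\top)\to\tr(C_sQ_s^{-1}C_s^\top)=-2\tr A_s.
\]
In both cases $\lambda_{\max}(Y+Y^\top)\le2ka+o(1)$. This bound passes to principal submatrices, and $\Sigma$ has condition number $\preceq1$. This proves \eqref{cut}.

Now let $x(t)=e^{A_{11}t}B_1$. Fix $\theta\in(0,1)$ and rescale its blocks by $z^{(j)}(t)=e^{-\theta(b_j-a)t}x^{(j)}(t)$. Then $\dot z=(\mathcal D+\mathcal R(t))z$. Here $\mathcal D$ is block diagonal with blocks $L_j-\theta(b_j-a)I$ for $j<\ell$, followed by $L$ if that block is present. By \eqref{abar}--\eqref{cut},
\[
\|\mathcal R(t)\|\preceq e^{-(1-\theta)g_0T},\qquad\|e^{\mathcal Dt}\|\preceq e^{\lambda t},\qquad\lambda:=ka+(1-\theta)(b_1+1).
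\]
Gronwall's inequality gives $\|z(t)\|\preceq e^{\lambda t}$. Using \eqref{abar} once more,
\[
\|A_{21}x(t)\|\preceq\sum_je^{-(b_j-a)T}\|x^{(j)}(t)\|\preceq e^{\lambda t}.
\]
Let $V$ consist of the last $n-r$ columns of $S^{-1}$. Since $b_jt-|b_j-b_i|T\le b_it\le at$ for $i\ge\ell$, Lemma~\ref{graded} implies $\|e^{At}V\|\preceq e^{at}$. Variation of constants gives
\[
\eta_T(t)=Ce^{At}VB_2+\int_0^tCe^{A(t-s)}VA_{21}x(s)\,ds.
\]
Hence $\|\eta_T(t)\|\preceq e^{\lambda t}$, and so $\epsilon_T+\gamma_T\preceq e^{\lambda T}$. It remains to let $\theta\to1$.
\end{proof}

TLBT thus has the optimal exponential rate unless $\alpha_r=\alpha_{r+1}>0$. When the error grows and there is a spectral gap, we can compare it with modal truncation more precisely.

\begin{thm}\label{modal}
Let $\alpha_r>\alpha_{r+1}\ge0$. Write $A=\diag(A_f,A_d)$, where $A_f$ carries the $r$ rightmost eigenvalues. Let $\epsilon_T^{\rm mod}$ be the $L^2(0,T)$ norm of the modal truncation error $h_d(t)=C_de^{A_dt}B_d$. Then
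\[
\limsup_{T\to\infty}\epsilon_T/\epsilon_T^{\rm mod}\le1.
\]
If $m=p=1$, the ratio converges to $1$.
\end{thm}
\begin{proof}
Put $a=\alpha_{r+1}$, $b=\alpha_r$ and $g=b-a$. Let $V$ and $W$ be the last $n-r$ columns of $S^{-1}$ and $S^\top$. By $W^\top V=I$ and Lemma~\ref{graded}, the square blocks $V_d,W_d$ have inverses of norm $\preceq1$. For $X=V_fV_d^{-1}$ and $Y=W_d^{-\top}W_f^\top$, the lemma gives
\begin{equation}\label{xy}
\|e^{A_ft}X\|+\|Ye^{A_ft}\|\preceq e^{bt-gT}.
\end{equation}
TLBT projects onto the range of $\left[\begin{smallmatrix}I\\-Y\end{smallmatrix}\right]$ along the kernel of $[\,I\ \ {-X}\,]$. Its impulse response is therefore $(C_f-C_dY)x(t)$, where
\[
(I+XY)\dot x=(A_f+XA_dY)x,\qquad(I+XY)x(0)=B_f-XB_d.
\]
Equivalently, $\dot x=A_fx+Xw$ with $w=Kx$ and $K=(I+YX)^{-1}(A_dY-YA_f)$. Thus
\[
w(t)=Ke^{A_ft}x(0)+\int_0^tKe^{A_f(t-s)}Xw(s)\,ds.
\]
By \eqref{xy} and Gronwall's inequality, $\|w(t)\|\preceq e^{bt-gT}$. Hence $x(t)$ differs from $e^{A_ft}(B_f-XB_d)$ by a term $\preceq e^{bt-2gT}\le e^{(a-g)T}$. Up to a term of that size,
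\[
\eta_T(t)=h_d(t)+C_fe^{A_ft}XB_d+C_dYe^{A_ft}B_f.
\]

Let $\mathcal P_o$ and $\mathcal P_c$ be the orthogonal projectors in $L^2(0,T;\R^{p\times m})$ onto the functions $C_fe^{A_ft}R$ and $R'e^{A_ft}B_f$, respectively, with constant matrices $R,R'$. We have $h_d+C_fe^{A_ft}XB_d=Ce^{At}VV_d^{-1}B_d$ and $Q_TV=W\Sigma_{T,2}$. Applying $\mathcal P_o$ gives
\[
\|\mathcal P_oh_d+C_fe^{A_ft}XB_d\|_{L^2}=\big\|(Q_T)_{ff}^{-1/2}W_f\Sigma_{T,2}V_d^{-1}B_d\big\|_F\preceq e^{-bT}e^{2aT}=e^{(a-g)T},
\]
where we used the lower bound for $Q_T$ from the proof of Lemma~\ref{graded}. The transposed system gives the same estimate for $\mathcal P_ch_d+C_dYe^{A_ft}B_f$. Hence
\[
\|\eta_T-(I-\mathcal P_o-\mathcal P_c)h_d\|_{L^2}\preceq e^{(a-g)T}.
\]
This is $o(\epsilon_T^{\rm mod})$, because $e^{aT}\preceq\epsilon_T^{\rm mod}$ by \eqref{lower}. The first claim follows from $\|I-\mathcal P_o-\mathcal P_c\|\le1$. If $m=p=1$, minimality implies that both ranges are the solution space of the differential equation given by the characteristic polynomial of $A_f$. Then $I-\mathcal P_o-\mathcal P_c=I-2\mathcal P_o$ is an isometry.
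\end{proof}

We now turn to the case in which the reduced model has room for all non-decaying modes. We assume
\begin{equation}\label{ass}
r=\nu,\qquad\text{or}\qquad r>\nu\ \text{ and }\ \sigma_{s,r-\nu}>\sigma_{s,r-\nu+1}.
\end{equation}
Apply ordinary balanced truncation~\cite{M} of order $r-\nu$ to the stable part, where order zero means the zero system. Let $\eta_\infty$ and $E$ be the impulse response and the transfer function of the resulting error system. Under \eqref{ass}, the truncated state matrix $A_{s,11}$ is Hurwitz~\cite{PS}, and by~\cite{E,G}
\begin{equation}\label{glover}
\|E\|_{\mathcal H_\infty}\le2\sum_{i>r-\nu}\sigma_{s,i}.
\end{equation}

The comparison rests on a formula for the error in which $e^{At}$ always stands next to the projector onto the discarded states. For any projector $\Pi$, let $z$ solve
\[
\dot z=(I-\Pi)Az,\qquad z(0)=(I-\Pi)B,
\]
and put $\eta(t)=Ce^{At}B-Cz(t)$. The choice $\Pi_T=S^{-1}\diag(0,I_{n-r})S$ gives $\eta=\eta_T$. Since $\Pi z=0$, we have $\dot z=Az-\rho$ with $\rho=\Pi(A+I)z$. Variation of constants yields
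\begin{equation}\label{volterra}
\eta=UB+U*\rho,\qquad\rho+M*\rho=\varphi,
\end{equation}
where $*$ is causal convolution and
\[
U(t)=Ce^{At}\Pi,\quad M(t)=\Pi(A+I)e^{At}\Pi,\quad\varphi(t)=\Pi e^{At}(A+I)(I-\Pi)B.
\]
Let $\mathcal M$ denote convolution with $M$. By the matrix inversion lemma, $(I+\mathcal M)^{-1}$ is the identity minus convolution with
\begin{equation}\label{resolvent}
\Pi(A+I)e^{(A-\Pi(A+I))t}\,\Pi.
\end{equation}

\begin{thm}\label{limit}
Assume \eqref{ass}. Then $\sigma_{T,\nu+i}=\sigma_{s,i}+O(\delta_T)$ for $1\le i\le n-\nu$, and
\[
\max_{t\in[0,T]}\|\eta_T(t)-\eta_\infty(t)\|=O(\delta_T).
\]
Consequently $\epsilon_T\to\|E\|_{\mathcal H_2}$, and
\[
\max_{t\in[0,T]}\|y(t)-y_r(t)\|\le\big(\|E\|_{\mathcal H_2}^2+O(\delta_T)\big)^{1/2}\|u\|_{L^2(0,T)}.
\]
\end{thm}
\begin{proof}
We use the coordinates \eqref{split}. The matrix $K_T=Q_T^{-1}P_T^{-1}$ has the eigenvalues $\sigma_{T,i}^{-2}$. By Lemma~\ref{inverse}(i),
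\[
K_T=K+O(\delta_T),\qquad K=X_QX_P=\diag\big(0,(P_sQ_s)^{-1}\big).
\]
Since $K$ is diagonalizable, the Bauer--Fike theorem and continuity of eigenvalues give the first claim.

By \eqref{ass}, there is a fixed contour enclosing the $n-r$ largest eigenvalues of $K$, but neither zero nor any other eigenvalue. For large $T$, the matrix $\Pi_T$ is the Riesz projector of $K_T$ for this contour. From now on $\Pi$ denotes the Riesz projector of $K$. Put
\[
\Phi_T=\frac1{2\pi i}\oint\zeta^{-1}(\zeta I-K_T)^{-1}d\zeta=\Phi+O(\delta_T),
\]
where $\Phi$ is formed in the same way from $K$. Then $\Pi_T=Q_T^{-1}P_T^{-1}\Phi_T=\Phi_TQ_T^{-1}P_T^{-1}$. Lemma~\ref{inverse}(i) therefore gives, uniformly on $[0,T]$,
\begin{equation}\label{proj}
e^{At}\Pi_T=e^{At}\Pi+O(\delta_T),\qquad\Pi_Te^{At}=\Pi e^{At}+O(\delta_T).
\end{equation}

Write $U,M,\varphi,\rho$ for the functions in \eqref{volterra} belonging to $\Pi$, and add an index $T$ for $\Pi_T$. The projector $\Pi$ discards exactly the states removed by balanced truncation of the stable part, so its error is $\eta_\infty$. The functions $U,M,\varphi$ and \eqref{resolvent} involve only the stable block. In balanced coordinates of that block, $A-\Pi(A+I)$ is the Hurwitz matrix $\left[\begin{smallmatrix}A_{s,11}&A_{s,12}\\0&-I\end{smallmatrix}\right]$. Hence these functions, and with them $\rho$ and $\eta_\infty$, decay exponentially.

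By \eqref{proj}, $U_T-U$ and $\varphi_T-\varphi$ are uniformly $O(\delta_T)$. Applying \eqref{proj} to both outer factors of
\[
M_T(t)=\big(\Pi_Te^{At/2}\big)(A+I)\big(e^{At/2}\Pi_T\big)
\]
gives $\|M_T(t)-M(t)\|\le c(\delta_Te^{-\beta t/2}+\delta_T^2)$. Since $T\delta_T$ is bounded, $\|M_T-M\|_{L^1(0,T)}=O(\delta_T)$. A Neumann series now shows that
\begin{equation}\label{minv}
(I+\mathcal M_T)^{-1}=(I+\mathcal M)^{-1}+O(\delta_T)
\end{equation}
on $L^\infty(0,T)$ and on $L^2(0,T)$, and these operators are bounded uniformly for large $T$. From
\[
(I+\mathcal M_T)(\rho_T-\rho)=\varphi_T-\varphi-(M_T-M)*\rho
\]
we obtain $\rho_T-\rho=O(\delta_T)$ uniformly. Finally,
\[
\eta_T-\eta_\infty=(U_T-U)B+(U_T-U)*\rho+U*(\rho_T-\rho)+(U_T-U)*(\rho_T-\rho).
\]
The first three terms are $O(\delta_T)$, and the last is $O(T\delta_T^2)=O(\delta_T)$. Since $\eta_\infty$ is integrable, it follows that $\epsilon_T^2=\int_0^T\|\eta_\infty\|_F^2\,dt+O(\delta_T)$, which proves the remaining claims.
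\end{proof}

\section{$L^2$ Error Bounds for Unstable Systems}
A deviation of size $1/T$ on an interval of length $T$ disappears in $\epsilon_T$, but it can contribute to $\gamma_T$. To describe this contribution, let $\mathcal K_\omega^o$ be causal convolution on $L^2(0,1)$ with
\[
k_\omega^o(\tau)=C\Psi_\omega(\tau)=\tilde C_\omega e^{N_\omega\tau}Q_\omega^{-1}\tilde C_\omega^*,\qquad\omega\in\Omega.
\]
Let $k_\omega^c$ be the transpose of the analogous kernel of $(A^\top,C^\top,B^\top)$, and let $\mathcal K_\omega^c$ be the associated convolution. Both operators are compact.

\begin{thm}\label{gain}
Assume \eqref{ass}, and put $\mathcal L_\omega=(I-\mathcal K_\omega^o)E(i\omega)(I-\mathcal K_\omega^c)$ for $\omega\in\Omega$. Then
\[
\lim_{T\to\infty}\gamma_T=\gamma:=\max\big(\{\|E\|_{\mathcal H_\infty}\}\cup\{\|\mathcal L_\omega\|:\omega\in\Omega\}\big).
\]
\end{thm}
\begin{proof}
For $\omega\in\R$, define the unitary map $J_\omega:L^2(0,1)\to L^2(0,T)$ by
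\[
(J_\omega v)(t)=T^{-1/2}e^{i\omega t}v(t/T).
\]
Convolution with $T^{-1}e^{i\omega t}k(t/T)$ equals $J_\omega\mathcal KJ_\omega^*$, where $\mathcal K$ is convolution with $k$. We use two facts about $T\to\infty$.
\begin{enumerate}
\item[(a)] Let $\mathcal G$ be a constant matrix plus convolution with $g\in L^1(0,\infty)$, and let $\hat G$ be its transfer function. Then $J_\omega^*\mathcal GJ_\omega\to\hat G(i\omega)$ strongly, and the adjoints converge strongly too. Indeed, the rescaled kernel $Te^{-i\omega T\tau}g(T\tau)$ is bounded in $L^1$ and concentrates at $\tau=0$.
\item[(b)] For $\omega\ne\omega'$, $J_\omega^*J_{\omega'}\to0$ weakly, by the Riemann--Lebesgue lemma.
\end{enumerate}
Convergence in (a) becomes norm convergence after multiplication by a compact operator on either side. The same holds in (b) after multiplication by compact operators on both sides.

Let $\mathcal E_T$ and $\mathcal U_T$ be convolution with $\eta_T$ and $U_T$. Let $\mathcal W_T$ be $\Pi_TB$ plus convolution with $\Pi_Te^{At}(A+I)B$. Then \eqref{volterra} reads
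\[
\mathcal E_T=\mathcal U_T(I+\mathcal M_T)^{-1}\mathcal W_T.
\]
The same factorization holds for the operators $\mathcal E,\mathcal U,\mathcal M,\mathcal W$ belonging to $\Pi$. The transfer functions of $\mathcal U$ and $\mathcal W$ are
\[
\hat U(s)=C(sI-A)^{-1}\Pi,\qquad\hat W(s)=(s+1)\Pi(sI-A)^{-1}B.
\]
We have $\Pi_T=Q_T^{-1}(X_P\Phi+O(\delta_T))$, and $e^{At}Q_T^{-1}$ is bounded in $L^1(0,T)$ by Lemma~\ref{inverse}(i). Part (iii) of that lemma with $R=X_P\Phi$ thus gives
\[
e^{At}\Pi_T=e^{At}\Pi-\frac1T\sum_{\omega\in\Omega}e^{i\omega t}\Psi_\omega(t/T)\hat U(i\omega)+o(1)\qquad\text{in }L^1(0,T).
\]
We multiply this by $C$ from the left. The transposed system has the projector $\Pi_T^\top$ and yields an expansion of $\Pi_Te^{At}$, which we multiply by $(A+I)B$ from the right. Because $A\Psi_\omega=i\omega\Psi_\omega$, and likewise for the transposed system, $A+I$ acts on the term with index $\omega$ as the scalar $1+i\omega$. In operator norm we obtain
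\begin{align*}
\mathcal U_T&=\mathcal U-\sum_{\omega\in\Omega}J_\omega\mathcal K_\omega^o\hat U(i\omega)J_\omega^*+o(1),\\
\mathcal W_T&=\mathcal W-\sum_{\omega\in\Omega}J_\omega\hat W(i\omega)\mathcal K_\omega^cJ_\omega^*+o(1).
\end{align*}
Multiplying out and using \eqref{minv}, (a) and (b), we arrive at
\begin{equation}\label{twoscale}
\mathcal E_T=\mathcal E+\sum_{\omega\in\Omega}J_\omega\big(\mathcal L_\omega-E(i\omega)\big)J_\omega^*+o(1),
\end{equation}
where each $\mathcal L_\omega-E(i\omega)$ is compact.

The rest follows the pattern used for norms of finite Toeplitz sections~\cite{BS}. Put $\mathcal L_\omega=E(i\omega)$ for $\omega\notin\Omega$, so that $\gamma=\sup_{\omega\in\R}\|\mathcal L_\omega\|$. By \eqref{twoscale},
\[
\mathcal E_TJ_\omega v=J_\omega\mathcal L_\omega v+o(1)\qquad\text{for all }\omega\in\R,\ v\in L^2(0,1).
\]
Hence $\liminf\gamma_T\ge\gamma$.

Conversely, take unit vectors $u_T$ along a sequence of horizons with $\|\mathcal E_Tu_T\|\to\limsup\gamma_T$. After passing to a subsequence, $J_\omega^*u_T$ converges weakly to some $v_\omega$ for each $\omega\in\Omega$. Put $w_T=u_T-\sum_{\omega\in\Omega}J_\omega v_\omega$. For $\omega\in\Omega$, the vectors $J_\omega^*w_T$ tend weakly to zero by (b), and then so do $J_\omega^*\mathcal Ew_T$ by (a). Moreover, \eqref{twoscale} gives $\mathcal E_Tw_T=\mathcal Ew_T+o(1)$. All mixed inner products vanish in the limit, so
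\begin{align*}
\|\mathcal E_Tu_T\|^2&=\|\mathcal Ew_T\|^2+\sum_{\omega\in\Omega}\|\mathcal L_\omega v_\omega\|^2+o(1)\\
&\le\gamma^2\Big(\|w_T\|^2+\sum_{\omega\in\Omega}\|v_\omega\|^2\Big)+o(1)=\gamma^2+o(1).\qedhere
\end{align*}
\end{proof}

Let $(\mathcal Vv)(\tau)=\int_0^\tau v(s)\,ds$ be the Volterra operator on $L^2(0,1)$, and put $\kappa=\|(I-\mathcal V)^2\|$.

\begin{cor}\label{tail}
Assume \eqref{ass}.
\begin{enumerate}
\item[(i)] If $A$ has no imaginary eigenvalues, then $\gamma_T\le2\sum_{i>r}\sigma_{T,i}+O(e^{-\beta T})$.
\item[(ii)] If the imaginary eigenvalues are semisimple, then for all sufficiently large $T$ and all inputs,
\[
\|y-y_r\|_{L^2(0,T)}\le2.26\,(\sigma_{T,r+1}+\dots+\sigma_{T,n})\,\|u\|_{L^2(0,T)}.
\]
\item[(iii)] If, in addition to the assumption in (ii), $m=p=1$, then $\|\mathcal L_\omega\|=\kappa|E(i\omega)|$ for $\omega\in\Omega$, and
\[
\lim_{T\to\infty}\frac{\gamma_T}{\sum_{i>r}\sigma_{T,i}}\le2\kappa.
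\]
The constant $2\kappa$ is attained and lies between $2.16$ and $2.26$.
\end{enumerate}
\end{cor}
\begin{proof}
We have $\gamma_T\le\|E\|_{\mathcal H_\infty}+T\max_{[0,T]}\|\eta_T-\eta_\infty\|$. So (i) follows from \eqref{glover} and Theorem~\ref{limit}, applied with a slightly larger admissible $\beta$.

In (ii) we have $N_\omega=0$, and $k_\omega^o,k_\omega^c$ are constant orthogonal projectors. Thus $I-\mathcal K_\omega^o$ and $I-\mathcal K_\omega^c$ are orthogonal sums of copies of $I$ and $I-\mathcal V$. The norm of $I-\mathcal V$ is known~\cite{LT}, and we include the short estimate. Let $\mu\in(\pi/2,\pi)$ solve $\cos\mu+\mu\sin\mu=0$, so that $\mu>2.79$. On functions with $w(0)=0$, the form $\|w'\|^2+\mu^2|w(1)|^2$ has the positive eigenfunction $\sin\mu\tau$ with eigenvalue $\mu^2$. The form is therefore at least $\mu^2\|w\|^2$. For $w=\mathcal Vv$ this gives
\[
\|v-\mathcal Vv\|^2=\|w'\|^2+\|w\|^2-|w(1)|^2\le(1+\mu^{-2})\|v\|^2.
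\]
Hence $\gamma\le(1+\mu^{-2})\|E\|_{\mathcal H_\infty}$ and $\kappa\le1+\mu^{-2}<1.13$. Now (ii) follows from Theorem~\ref{gain}, \eqref{glover} and the convergence of the singular values.

In (iii) both projectors equal $1$, so $\mathcal L_\omega=E(i\omega)(I-\mathcal V)^2$. The function $v(\tau)=3-5\tau$ has squared norm $7/3$, and
\[
(I-\mathcal V)^2v=3-11\tau+\tfrac{13}2\tau^2-\tfrac56\tau^3
\]
has squared norm $3457/1260$. Thus $\kappa>1.08$, and the limit is at most $2\kappa$ by \eqref{glover}. The second example of Section~\ref{ex} attains it.
\end{proof}

\section{Practical Considerations}
The rule tested in~\cite{RK} selects $r$ so that $\sum_{i>r}\sigma_{T,i}$ is below a tolerance. For a fixed tolerance and large $T$, Lemma~\ref{inverse}(ii) shows that this rule automatically gives $r\ge\nu$. Under the hypotheses of Corollary~\ref{tail}(ii), the tolerance then controls the $L^2$ error. The decomposition \eqref{split} is only used in the proofs and never has to be computed.

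If a smaller order is required, the truncation should not separate eigenvalues with the same positive real part. For real systems this concerns every unstable complex conjugate pair.

Our statements are asymptotic. The constants in the $O$-terms and the horizon from which the bounds apply depend on the system, and we have not made them explicit. They also refer to exact arithmetic. By Lemma~\ref{graded}, $\sigma_{T,1}/\sigma_{T,r+1}$ behaves like $e^{2(a_1-a_{r+1})T}$ up to powers of $T$, so rounding errors limit the usable horizon. A practical restriction of this kind is also reported in~\cite{FMS}.

\section{Examples}\label{ex}
The following examples are evaluated analytically. All of them have $m=p=r=1$.

\medskip\noindent\emph{A large remainder with a bounded error.}
Let $A=\diag(2,-1)$ and $B=C^\top=[1,1]^\top$. Then $P_T=Q_T$, and $S$ can be chosen orthogonal. Its first row is $[\cos\vartheta,\sin\vartheta]$ with $\vartheta\sim4e^{-3T}$, and $\sigma_{T,1}\sim e^{4T}/4$. We find
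\[
A_{11}=2-3\sin^2\vartheta,\qquad B_1=\cos\vartheta+\sin\vartheta,\qquad F_{T,1}=e^{2T}\cos\vartheta+e^{-T}\sin\vartheta.
\]
Hence $\sigma_{T,1}(F_{T,1}-e^{A_{11}T}B_1)^2\sim4e^{2T}$. The derivation of \eqref{rk} in~\cite{RK} does not use stability, and its spectral conditions hold here for large $T$. The first term in \eqref{rk} is bounded, because $A_{21}=O(e^{-3T})$ and $P_{M,2}=O(e^T)$. By Theorem~\ref{limit},
\[
\epsilon_T^2\to\tfrac12,\qquad\text{and therefore}\qquad R_T\sim4e^{2T}.
\]
So the remainder does grow exponentially, as anticipated in~\cite{RK}. It is cancelled by the last term of \eqref{rk} and does not indicate a large error.

\medskip\noindent\emph{An integrator.}
For the transfer function $1/s+1/(s+1)$ we have $\nu=1$, $\Omega=\{0\}$, $E(s)=1/(s+1)$ and $\sigma_{T,2}\to1/2$. Theorem~\ref{gain} gives
\[
\gamma_T/\sigma_{T,2}\to2\kappa>2.16.
\]
The twice-the-tail bound thus fails for all large $T$, although $\eta_T-\eta_\infty$ tends to zero uniformly on $[0,T]$.

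\medskip\noindent\emph{Cutting through a group of poles.}
Fix $a>0$ and $n=k\ge2$. Choose a real controllable pair $(A,B)$ such that $A$ has distinct eigenvalues in $a+2\pi i\mathbb Z$. The solution of $AP+PA^\top=BB^\top$ is positive definite. After a change of coordinates it equals $I$, and $B$ is a positive multiple of the first unit vector $e_1$. Taking traces gives $B=\sqrt{2ka}\,e_1$, and then $e_1^\top Ae_1=ka$. For small $\xi>0$ put
\[
C=B^\top+\xi(2ka)^{-1/2}e_1^\top A.
\]
The solution of $A^\top Q+QA=C^\top C$ is $Q=I+\xi e_1e_1^\top+O(\xi^2)$. It is positive definite, so the system is minimal. Its largest eigenvalue is simple, with a unit eigenvector $v=e_1+O(\xi)$.

For integer $T$ we have $e^{AT}=e^{aT}I$, and \eqref{lyap} yields
\[
P_T=(e^{2aT}-1)I,\qquad Q_T=(e^{2aT}-1)Q.
\]
The reduced impulse response is therefore $(Cv)(v^\top B)e^{v^\top Av\,t}$ for all integer $T$. Here $(Cv)(v^\top B)=2ka+O(\xi)$ and $v^\top Av=ka+O(\xi)$, whereas the full impulse response is $O(e^{at})$. Along the integers,
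\[
T^{-1}\log\epsilon_T\to ka+O(\xi).
\]
Hence the factor $k$ in Theorem~\ref{rate} cannot be replaced by a smaller number. In this example TLBT is exponentially less accurate than the zero model.

\section{Conclusion}
We have analysed the error of TLBT on its own time interval for minimal systems with arbitrary spectrum, as the horizon grows. Instability alone does not make this error large. If the order accommodates all non-decaying modes and the gap condition \eqref{ass} holds, the $\mathcal H_2$-type error tends to that of balanced truncation of the stable part. If, moreover, the imaginary poles are semisimple, the truncated singular values bound the $L^2$ error with an absolute constant for large horizons. For smaller orders growth is unavoidable. TLBT then has the optimal exponential rate, except possibly when it separates poles of equal positive real part, and Theorem~\ref{rate} gives the sharp worst-case loss in that situation.

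\end{document}
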